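# THE MULTIVARIATE EICKER STATISTIC AND THE LARGEST EMPTY BOX IN GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* Dispersion; Gumbel law; high dimensions; maximal spacing; studentized empirical process.

## ABSTRACT

For $n$ independent uniform points in $[0,1]^d$ we study the sup-norm of the studentized empirical process, and $n$ times the volume of the largest empty axis-parallel box. For $2\le d=o(n)$ these are asymptotic in probability to $(d-1)\log\log(n/d)$ and $\log n+2d\log\log(n/d)$, respectively. After centering, both have a standard Gumbel limit for $2\le d\le n^{1/3-\varepsilon}$. The exponent $1/3$ is sharp: for $n^{1/3+\varepsilon}\le d\le n^{1/2-\varepsilon}$ no centering makes them tight. The centering in the Gumbel law is explicit for fixed or slowly growing $d$, and is otherwise located up to $O(d/\log\log(n/d))$.

## 1. INTRODUCTION AND MAIN RESULTS

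Consider a sample $X_1,\dots,X_n$ from the uniform distribution on $[0,1]^d$. Write $F(t)=t_1\cdots t_d$ for its distribution function, $F_n$ for the empirical distribution function and $\alpha_n=n^{1/2}(F_n-F)$ for the empirical process. One can weight $\alpha_n$ by a power of its variance or of its estimated variance. The second choice gives

$$S_{n,\nu}=n^{\frac12-\nu}\sup_{0<F_n(t)<1}\frac{|\alpha_n(t)|}{(F_n(t)(1-F_n(t)))^\nu},\qquad \nu\in[\tfrac12,1].\tag{1.1}$$

For $d=1$ and $\nu=\frac12$ the two choices were treated by Jaeschke (1979) and Eicker (1979). Both suprema grow like $(2\log\log n)^{1/2}$ and have Gumbel limits. Einmahl (1996) extended the first to fixed $d\ge2$. There the supremum is of order $(\log n)^{\nu(d-1)}$ and is determined by the observation with the smallest $F(X_i)$. We treat the remaining, Eicker, half of the problem, and allow $d$ to grow with $n$.

The answer is given by the largest gaps in the sample. A *box* is a set $B=\prod_{j\le d}I_j$ with $I_j=(a_j,b_j)\subset(0,1)$, and $|B|$ is its volume. We consider two classes, labelled by the number $\kappa$ of movable faces per axis: anchored boxes, with all $a_j=0$ ($\kappa=1$), and all boxes ($\kappa=2$). For $r\in\{0,1\}$, call a box of the class *admissible* if it contains at most $r$ observations. Let $V_n=V_n(\kappa,r)$ be the largest volume of an admissible box. We shall see that (1.1) is governed by $V_n(1,1)$. The variable $V_n(2,0)$ is known as the *dispersion* of the sample.

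Let us recall what is known for fixed $d$. Janson (1987) obtained a Gumbel law for the largest empty homothetic copy of one convex set. First order results for general classes of shapes are in Deheuvels et al. (1988), and Dumitrescu and Jiang (2013) counted the maximal empty boxes. In the language of Pareto records, Fill, Naiman and Sun (2024) showed that $nV_n(1,0)\sim(d-1)\log\log n$ in probability. Fill (2026) found a Gumbel law for empty anchored boxes whose corner is an observation.

For growing $d$, Hinrichs et al. (2020) placed $nEV_n(2,0)$ between constant multiples of $\max(\log n,d)$ and $d\log(en/d)$. Litvak and Livshyts (2022) obtained an upper bound in probability of order $\log n+d\log\log(n/d)$, leaving a double logarithmic gap.

Throughout we assume that

$$d=d_n\ge2,\qquad n/d\to\infty.\tag{1.2}$$

Put $m=\kappa d$ and

$$\Psi(L)=\frac{L^{d-1}}{(d-1)!}\quad(\kappa=1),\qquad \Psi(L)=\int_0^L\frac{e^uu^{d-1}(L-u)^{d-1}}{((d-1)!)^2}\,du\quad(\kappa=2).$$

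For large $n$, let $x_n$ be the unique solution in $(m,n)$ of

$$f(x):=x^{m+r-1}e^{-x}\Psi(\log(n/x))=1.\tag{1.3}$$

Let $\Gamma$ have distribution function $\exp(-e^{-t})$. Theorems 1 and 2 hold for all four pairs $(\kappa,r)$.

**THEOREM 1.** Under (1.2), $nV_n=x_n+O_P(1+d^2/x_n)$ and $nEV_n\sim x_n$. Moreover,

$$x_n\sim\begin{cases}(d-1)\log\log(n/d),&\kappa=1,\\ \log n+2d\log\log(n/d),&\kappa=2.\end{cases}\tag{1.4}$$

**THEOREM 2.** Let $\varepsilon>0$.

(i) If $2\le d\le n^{1/3-\varepsilon}$, there are constants $c_n=x_n+O(d^2/x_n)$ such that $nV_n-c_n\to_d\Gamma$.

(ii) If $n^{1/3+\varepsilon}\le d\le n^{1/2-\varepsilon}$, then $\sup_xP(x\le nV_n<x+K)\to0$ for every $K>0$.

**THEOREM 3.** Under (1.2), with probability tending to one,

$$S_{n,\nu}=(1-1/n)^{-\nu}\,(nV_n(1,1)-1)\quad\text{for all }\nu\in[\tfrac12,1].$$

**Remark 1.** Theorem 1 closes the gap mentioned above, with the exact constant. In particular, the double logarithm of Litvak and Livshyts is unavoidable for independent uniform points.

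**Remark 2.** The constant $c_n$ is defined after (2.9). It can be replaced by $x_n$ if $\kappa=1$ and $d=o(\log\log n)$, or if $\kappa=2$ and $d=o((\log n)^{1/2})$. For fixed $d\ge2$, solving (1.3) gives

$$S_{n,\nu}-(d-1)\log\log n-d\log\log\log n-\log\frac{(d-1)^d}{e\,(d-1)!}\to_d\Gamma,$$

$$nV_n(2,0)-\log n-3(d-1)\log\log n+\log((d-1)!)\to_d\Gamma.$$

Thus the statistics of Jaeschke and Eicker have different orders of magnitude as soon as $d\ge2$.

**Remark 3.** Heuristically, in high dimensions two typical boxes of volume $v$ overlap in volume $v^{3/2}$. They are therefore almost independent when $x_n^{3/2}n^{-1/2}$ is small, which explains the exponent $1/3$. We do not identify the limit law at or beyond this threshold.

**Remark 4.** The main difficulty is that large admissible boxes come in clusters whose size grows with $d$. We control these by applying the argument of the local lemma (Erdős and Lovász (1975), Haeupler et al. (2011)) to the coordinate axes. The use of correlation inequalities in coverage problems is in the spirit of Janson (1986). Amplifying a small probability by concentration, as in the proof of Theorem 1, is an idea of Frieze (1990).

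## 2. PROOFS

We need two facts about a Poisson process $\eta$ of constant intensity $n$ on a bounded Borel set. The first is in Last and Penrose (2017, Theorems 4.4, 20.4 and 19.1), the second in Wu (2000, Proposition 3.1).

**FACT 1.** (a) For measurable $\phi\ge0$, with the sum over tuples of distinct points of $\eta$,
$$E\sum\phi(y_1,\dots,y_k,\eta)=n^k\int E\phi(y_1,\dots,y_k,\eta\cup\{y_1,\dots,y_k\})\,dy.$$

(b) Two increasing events, or two decreasing events, are positively correlated.

(c) For an increasing event $A$, $\frac{d}{dn}P(\eta\in A)=E|\{y:\eta\notin A,\ \eta\cup\{y\}\in A\}|$.

**FACT 2.** Let $Z(\eta)$ be square integrable. Suppose $Z_y=Z(\eta\cup\{y\})-Z(\eta)$ satisfies $|Z_y|\le1$ and $n\int Z_y^2dy\le x$. Then $P(Z\le EZ-t)\le\exp(-\frac t2\log(1+t/x))$ for $t\ge0$.

Below, $n$ is large and $C$ denotes absolute constants. We first prove (1.4). We have
$$\Psi(L)=L^{m-1}Ee^{LU}/(m-1)!,$$
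where $U=0$ if $\kappa=1$ and $U$ is beta$(d,d)$ if $\kappa=2$. Hence, for $x\ge m$ and $L=\log(n/x)$,
$$\log f(x)=-x+(m-1)\log L+\log Ee^{LU}+O(m\log(ex/m)).$$
For $\kappa=2$ and $0<\beta<1$ we have $(1-\beta)L+m\log\beta\le\log Ee^{LU}\le L$. So if $y_n$ is the right side of (1.4), then $\log f(ay_n)=(1-a+o(1))y_n$ for each $a>0$. Since $f$ decreases strictly on $[m,n)$, the root $x_n$ exists and (1.4) holds.

Write $p=d/x_n$ and $q=d^2/x_n$. Then $p\to0$, $q=o(d)$ and $1/p=O(\log(n/d))$. Also $0\le(\log\Psi)'(L)\le2m$ for $L\ge1$, so that
$$(\log f)'=-1+O(p)\ \text{ on }[x_n/2,2x_n],\qquad x_{n'}-x_n=O(d|n'/n-1|)\ \text{ if }n'\sim n.\tag{2.1}$$
Here and later, $d$ is kept unchanged when $n$ is perturbed.

Now replace the sample by a Poisson process $\eta$ of intensity $n$ on the cube. Call $\lambda=n|B|$ the *mass* of $B$, and let $M$ be the largest mass of an admissible box. The probability that the whole cube is admissible is at most $(1+n)e^{-n}$, and we disregard this event.

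Almost surely, an admissible box is *maximal* under inclusion exactly when it contains $r$ points and has one point in the relative interior of each face not on the boundary of the cube. Distinct maximal boxes have distinct volumes almost surely. For intervals $(a,b)$ of length $\ell$, put
$$\mu_\lambda=\big(\delta_0(da)+(\kappa-1)\lambda\,da/\ell\big)\big(\delta_1(db)+\lambda\,db/\ell\big),\qquad \rho(dB)=\frac{\lambda^re^{-\lambda}}{r!}\,\mu_\lambda^{\otimes d}(dB),$$
where $\lambda=n|B|$ in the definition of $\rho$. By Fact 1(a),
$$E\sum_{B\text{ maximal}}\phi(B,\eta)=\int E\phi(B,\eta^B)\,\rho(dB).\tag{2.2}$$
Here $\eta^B$ consists of $\eta\setminus B$, of $r$ uniform points in $B$, and of one uniform point on each face just described, all independent.

**PROPOSITION 1.** The density $g$ of the mass under $\rho$ satisfies
$$f(\lambda)\le g(\lambda)\le f(\lambda)e^{8d^2/\lambda}\quad(\lambda\le n/e),\qquad g(\lambda)\le g(x)(\lambda/x)^{m+r}e^{x-\lambda}\quad(\lambda\ge x).$$
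Consequently,
$$\rho(\lambda\ge y)\le\exp(Cq-(y-x_n)/2),\qquad y\ge x_n.\tag{2.3}$$

**PROOF.** The image of $\mu_\lambda$ under $s=-\log\ell$ is $\delta_0+w_\lambda(s)ds$, where $w_\lambda=\lambda$ if $\kappa=1$ and $w_\lambda=2\lambda+\lambda^2(e^s-1)$ if $\kappa=2$. Let $\varphi_\lambda$ be the density on $(0,\infty)$ of its $d$-fold convolution. Then $g(\lambda)=\lambda^{r-1}e^{-\lambda}\varphi_\lambda(\log(n/\lambda))$. The function $\varphi_\lambda$ is nondecreasing, $\varphi_\lambda\ge\lambda^m\Psi$, and $\varphi_\lambda\le(\lambda/x)^m\varphi_x$ for $\lambda\ge x$.

It remains to bound $\varphi_\lambda$ from above. For $\kappa=2$, dominate the image measure by $(\delta_0+\lambda\,ds)*(\delta_0+\lambda e^sds)$. A convolution $\psi$ of $k\le m$ factors, each equal to $1$ or $e^s$, has the form $L^{k-1}Ee^{LU'}/(k-1)!$ with $0\le U'\le1$. Removing one of $k\ge2$ factors gives $\psi'$ or $\psi'-\psi$, which is at most $2m\psi$ for $L\ge1$. Expanding the convolution yields $\varphi_\lambda\le\lambda^m\Psi\,(1+2m/\lambda)^m$ for both classes. □

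For two boxes define
$$D(B,B')=\log\frac{|B||B'|}{|B\cap B'|^2}.$$
This is a sum of nonnegative contributions from the axes, and
$$D\le|B\triangle B'|/|B\cap B'|\le e^D-1.\tag{2.4}$$
If $\sigma=D(B,B')+D(B',B'')\le\frac14$, then $|B\triangle B''|\le(e^\sigma-1)|B'|$ and $|B\cap B''|\ge(1-\sigma)|B'|$. Hence
$$D(B,B'')\le2\sigma.\tag{2.5}$$

A *rival* of $B$ is an admissible box $B'$ with $|B'|>|B|$. It is *near* if $D(B,B')\le\frac1{10}$, and its *support* is $\{j:I_j'\ne I_j\}$. A *peak* is an admissible box without a near rival; every peak is maximal.

For $T\subset\{1,\dots,d\}$, let $A(T)$ be the event that $B$ has no near rival in $\eta^B$ with support contained in $T$. Put $\theta_T=P(A(T))$ and $\theta=\theta_{\{1,\dots,d\}}$. The event $A(T)$ depends only on

- the $T$-coordinates of the interior point, if there is one;
- the face points belonging to axes in $T$;
- the points of $\eta\setminus B$ with $y_j\in I_j$ for all $j\notin T$.

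For disjoint sets $T$ these data are independent. If we rescale $B$ to $(0,1)^d$, the Poisson intensity becomes $\lambda$. Thus $\theta_T$ is a function of $\lambda$ and $(I_j)_{j\in T}$, in which $\lambda$ can be treated as a free parameter.

**PROPOSITION 2.** There is an absolute constant $C_0$ such that, for $\lambda\ge2C_0d$ and $j\in T$,
$$(1-C_0d/\lambda)\,\theta_{T\setminus\{j\}}\le\theta_T\le\theta_{T\setminus\{j\}},\qquad 0\le\partial_\lambda\log\theta_T\le C_0d/\lambda.\tag{2.6}$$
In particular, $\theta\ge\exp(-2C_0d^2/\lambda)$.

**PROOF.** We work in the rescaled coordinates. Let $J$ be a set of $k\ge1$ axes and $i\ge1$ an integer. Let $R(J,i)$ be the event that there is a near rival $B'$ with support $J$ and $i-1<\lambda D(B,B')\le i$, but no near rival whose support is a proper subset of $J$. We claim that
$$P(R(J,i))\le C^k(k/\lambda)^le^{-i/24}\tag{2.7}$$
for $l=k-1$, and also for $l=1$ if $k=1$.

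*Discretization.* By (2.4), applied to each axis, the displacements $\xi$ of the $2k$ endpoints satisfy $\sum|\xi|\le2i/\lambda$. Call the vector of the integers $\lfloor\lambda\xi\rfloor$ the pattern of $B'$. The number of possible patterns is at most
$$e^{(2i+2k)/48}\Big(\sum_{a\in\mathbb Z}e^{-|a|/48}\Big)^{2k}\le C^ke^{i/24}.$$

Fix a pattern. It determines a box $B^-\subset B'$ with $|B'\setminus B^-|\le3k/\lambda$. It also determines sets $H_j\supset(I_j\triangle I_j')\cup\{0,1\}$, $j\in J$, of total length at most $H=2(i+k)/\lambda$. Put $H_j=\emptyset$ for $j\notin J$.

Since $|B'|>|B|$, (2.4) gives $|B'\setminus B|\ge D(B,B')/3$. The set $B^-\setminus B$ therefore has mass at least $(i-1)/3-3k$. It must contain at most one Poisson point, which has probability at most $C^ke^{-i/6}$.

*Connectivity.* To each $y\in\eta^B\cap\prod_j(I_j\cup H_j)$ attach the set $e(y)=\{j:y_j\in H_j\}$. These sets are the edges of a hypergraph on $J$. Let $Y$ be the interior point, and put
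$$W=\sum_y(|e(y)|-1)_++1\{r=1,\ e(Y)\ne\emptyset\}.$$
We show that $W\ge l$ if $R(J,i)$ occurs with this pattern.

For a union $J'$ of components, let $B_{J'}$ have sides $I_j'$ for $j\in J'$ and $I_j$ otherwise. Let $\Delta(J')$ be its number of points minus $r$. A point with $e(y)\subset J'$ lies in $B_{J'}$ exactly when it lies in $B'$. A point with $e(y)\cap J'=\emptyset$ lies in $B_{J'}$ exactly when it lies in $B$. Hence $\Delta$ is additive over components, as is $\log|B_{J'}|$. We have $\Delta(J)\le0$. Only a component containing a nonempty $e(Y)$ can have negative $\Delta$, and then $\Delta=-1$.

Suppose there are several components. If one of them, $J'$, had $\Delta=0$, then $B_{J'}$ and $B_{J\setminus J'}$ would both be admissible. One of them would be a near rival with smaller support, which is excluded. So there are exactly two components, with $\Delta=-1$ and $\Delta=1$, and $e(Y)\ne\emptyset$.

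The sum $\sum(|e(y)|-1)_+$ is at least $k$ minus the number of components. Thus $W\ge k-1$ in all cases. If $k=1$, then $B'$ contains a face point, so $r=1$, $Y\notin B'$ and $W\ge1$.

*The tail of $W$.* Put $\zeta=1/(48H)$ and suppose that $\zeta\ge1$. The mean number of Poisson points with $|e(y)|=a$ is at most $\lambda H^a/a!$. At most $2k+1$ other points are involved, and each contributes a factor of at most $e^{\zeta H}$ to $E\zeta^W$. Hence
$$E\zeta^W\le C^k\exp\Big(\lambda\sum_{a\ge2}\zeta^{a-1}H^a/a!\Big)\le C^ke^{\lambda\zeta H^2}\le C^ke^{i/24}.$$
So $P(W\ge l)\le C^k(48H)^le^{i/24}$, and this is trivially true if $\zeta<1$.

Since $W$ is increasing in the Poisson points, Fact 1(b) allows us to multiply the two probability bounds. Summing over patterns gives $C^k((i+k)/\lambda)^le^{-i/12}$. As $(1+i/k)^k\le24^ke^{i/24}$, (2.7) follows.

*Conclusion.* We prove the first inequality of (2.6) by induction on $|T|$. If $A(T\setminus\{j\})$ holds and $A(T)$ fails, then $R(J,i)\cap A(T\setminus J)$ holds for some $i$ and some $J$ with $j\in J\subset T$. These two events are independent, and $\theta_{T\setminus J}\le2^{k-1}\theta_{T\setminus\{j\}}$ by the induction hypothesis. Therefore
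$$1-\frac{\theta_T}{\theta_{T\setminus\{j\}}}\le\frac C\lambda+\sum_{k\ge2}\binom d{k-1}C^k\Big(\frac k\lambda\Big)^{k-1}\le\frac{C_0d}\lambda,\tag{2.8}$$
if $C_0$ is large enough.

Finally, suppose that $A(T)$ fails, and choose $J\subset T$, $i$ and $B'$ realizing $R(J,i)$. If adding a point $y\notin B$ makes $A(T)$ hold, then $y\in B'\setminus B$, a set of volume at most $2i/\lambda$. Such a point does not affect $A(T\setminus J)$, so that event held already. By Fact 1(c) and (2.7),
$$0\le\partial_\lambda\theta_T\le\sum_{J,i}\frac{2i}\lambda P(R(J,i))\,\theta_{T\setminus J}\le\theta_T\sum_{k\ge1}\binom dk\Big(\frac{Ck}\lambda\Big)^k\le\frac{C_0d}\lambda\,\theta_T.\qquad\square$$

Let $\Lambda(x)=\int_{\lambda\ge x}\theta\,d\rho$, the expected number of peaks of mass at least $x$. By (2.1) and Propositions 1 and 2,
$$\log\Lambda(x)=-(1+O(p))(x-x_n)+O(q)\qquad\text{for }x\sim x_n.\tag{2.9}$$
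Define $c_n$ by $\Lambda(c_n)=1$. Then $c_n=x_n+O(q)$.

**PROPOSITION 3.** Let $s$ and $t$ be bounded, $x=c_n+t$ and $v=x/n$. Then $\Lambda(x)=e^{-t}+o(1)$. At intensity $n-s/v$, the expected number of peaks of volume at least $v$ is $e^{s-t}+o(1)$.

**PROOF.** Let $h$ be the density of the mass under $\theta\,d\rho$. Take $\lambda\in[x_n/2,2x_n]$, and put $L=\log(n/\lambda)$ and $s_j=-\log|I_j|$. Since $\sum s_j=L$, symmetry allows us to insert the factor $d\cdot s_1/L$ without changing $h$. The part with $s_1\le3/d$ then contributes at most a fraction $3/L$. By (2.6) we may also replace $\theta$ by $\theta_{\{2,\dots,d\}}$, at the cost of a factor $1+O(p)$. Integrating out $I_1$ gives, uniformly in $0<u\le3/d$,
$$h(\lambda)=(1+o(1))\frac dL\,\lambda^{r-1}e^{-\lambda}\int1\{s_1>u\}\,s_1w_\lambda(s_1)\,\theta_{\{2,\dots,d\}}\,d\mu_\lambda^{\otimes(d-1)},$$
where $s_1=L-s_2-\dots-s_d$.

If $|\lambda'-\lambda|\le1$, then $L'-L=O(1/x_n)=o(1/d)$. Use $u=2/d$ for $\lambda$ and $u=2/d+L'-L$ for $\lambda'$. The two domains of integration coincide. The measures and, by (2.6), the integrands agree up to factors $1+O(p)$. Thus $h(\lambda')=(1+o(1))e^{\lambda-\lambda'}h(\lambda)$ uniformly. Integrating, and using (2.3) for large masses, gives the first assertion.

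The change of intensity multiplies every mass by $1-s/x$. By (2.6), it multiplies $\theta\,d\rho$ by $\exp(s\lambda/x+O(p))$. For each $\beta>0$, boxes of volume above $(1+\beta)v$ contribute $o(1)$ at both intensities, by (2.1) and (2.3). The second assertion follows. □

In the next two propositions, $x=x_n+O(1+q)$ and $L=\log(n/x)$. Put
$$\tilde\rho=1\{\lambda\ge x\}\,x^re^{-x}e^{-(\lambda-x)/4}\mu_x^{\otimes d}.$$
On $\{\lambda\ge x\}$ we have $e^{(\lambda-x)/2}\rho\le\tilde\rho$. For $y\ge x$ we have $\tilde\rho(\lambda\ge y)\le4g(x)e^{-(y-x)/4}$, and $f(x)$ and $g(x)$ are both $e^{O(1+q)}$. By (1.3) and Jensen's inequality,
$$x^re^{-x}\le e^{O(1+q)}(m-1)!\,(xL)^{1-m}e^{-(\kappa-1)L/2}.\tag{2.10}$$

**PROPOSITION 4.** Suppose that $d$ exceeds a fixed positive power of $n$. Let $z=m/L$, and let $\pi$ be the probability measure proportional to $\ell^z\mu_x$. Then $\tilde\rho\le e^{o(d)}\pi^{\otimes d}$. Under $\pi$, the variables $z(1-b)$ and, if $\kappa=2$, $za$ converge to independent standard exponential variables.

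**PROOF.** We have $z\to\infty$ and $x/z\to\infty$. The integral $\int\ell^zd\mu_x$ equals $1+x/z$ or $1+2x/z+x^2/(z(z-1))$, and so is $(1+o(1))(x/z)^\kappa$. The boundary terms of $\pi$ are therefore negligible, and the remaining density is proportional to $\ell^{z-\kappa}$. This gives the limit law. Since $e^m|B|^z\ge1$ on $\{\lambda\ge x\}$,
$$\tilde\rho\le x^re^{-x}e^{m+o(d)}(xL/m)^m\,\pi^{\otimes d}.$$
Now use (2.10) and Stirling's formula. □

Given $\omega>0$, call $B$ *crowded* if $\eta\setminus B$ has an admissible box $B'$ of mass at least $x$ with $D(B,B')>\frac1{40}$ and $n|B\cap B'|>\omega$.

**PROPOSITION 5.** With $\omega=3\max(1/x,\,xe^{-L/400})$,
$$\int_{\lambda\ge x}P(B\text{ is crowded})\,\rho(dB)\to0.\tag{2.11}$$
If $d\le n^{1/3-\varepsilon}$, then (2.11) holds for some sequence $\omega\to0$.

**PROOF.** Put $\delta=1/240$ and $D_0=\min(L/200,4\log x)$, so that $\omega=3xe^{-D_0/2}$. By (2.3) we may assume that $\lambda\le e^\delta x$.

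Extend $B'$ to a maximal box $B''$ of $\eta\setminus B$, of mass $\lambda''$. If $D(B,B'')<\delta$, then $D(B',B'')\le2\delta$, and (2.5) contradicts $D(B,B')>\frac1{40}$. Since $n|B\cap B''|=(\lambda\lambda'')^{1/2}e^{-D(B,B'')/2}$, it follows that
$$\lambda''>8x\quad\text{or}\quad\delta\le D(B,B'')\le D_0.\tag{2.12}$$
The case where $B''$ is the cube contributes at most $(1+n)e^{-n/2+o(x)}$. The other maximal boxes of $\eta\setminus B$ have intensity at most $e^{n|B\cap B''|}\rho(dB'')$, by Fact 1(a). Using $(\lambda\lambda'')^{1/2}\le(\lambda+\lambda'')/2$, it suffices to show that
$$\iint\exp\big(xe^{-D(B,B'')/2}\big)\,\tilde\rho(dB)\,\tilde\rho(dB''),$$
taken over (2.12), tends to zero. The part $\lambda''>8x$ is at most $e^{x-7x/4+o(x)}$.

For the rest we use the bound
$$\int e^{-\alpha D(I,I')}\mu_x(dI')\le(1+6x/\alpha)^\kappa,\qquad\alpha>4(\kappa-1).$$
For $\kappa=1$ this is immediate, since $D=|s-s'|$. For $\kappa=2$, rescale $I$ to $(0,1)$, and let $u_1,u_2$ be the inward and $v_1,v_2$ the outward displacements of the endpoints. Then $|I\cap I'|\le e^{-u_1-u_2}$ and $|I'|/|I\cap I'|\ge\prod_i(1+v_i)^{1/2}$. The integrand, including the factors $1/|I'|$ from $\mu_x$, is thus at most $\prod_ie^{-(\alpha-2)u_i}(1+v_i)^{-\alpha/2}$. Each factor is at most $1$ and has integral at most $6/\alpha$, which proves the bound.

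Taking $\alpha=4(\kappa-1)+m/u$, we obtain
$$\mu_x^{\otimes d}\{B'':D(B,B'')\le u\}\le e^{4(\kappa-1)u}(20xu/m)^m,\qquad u\ge1.\tag{2.13}$$
Put $D_1=2\log(x/m)$. For $u=D_1$ the right side is $e^{o(x)}$. So the range $\delta\le D\le D_1$ contributes at most $\exp(-(1-e^{-\delta/2})x+o(x))\to0$.

In the range $D_1\le D\le D_0$ the integrand is at most $e^m$. By (2.10) and (2.13), this range contributes
$$O(1)\,xLe^{-(\kappa-1)L/4}\Big(\frac{100D_0}L\Big)^m=O\Big(m2^{-m}\,\frac{\log L\,\log^2(mL)}L\Big)\to0.$$
Here we used $m\ge2$, $100D_0/L\le\frac12$, $D_0=O(\log(mL))$, and $xe^{-(\kappa-1)L/4}=O(m\log L)$. This proves (2.11).

Now let $d\le n^{1/3-\varepsilon}$. If $D_0=4\log x$, then $\omega=3/x\to0$. Otherwise $x\ge n^{1/801}$ and Proposition 4 applies. Under $\pi\otimes\pi$, the nonnegative variable $zD(I,I')$ converges in law to a sum of $\kappa$ absolute differences of standard exponentials, which has mean $\kappa$. Truncation and Hoeffding's inequality give
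$$\pi^{\otimes2d}(D\le(1-\varepsilon)L)\le e^{-cd}$$
for some $c=c(\varepsilon)>0$. The range $L/200\le D\le(1-\varepsilon)L$ thus contributes at most $\exp(xe^{-L/400}+o(d)-cd)\to0$. We may therefore take $D_0=(1-\varepsilon)L$, and then $\omega=3x(x/n)^{(1-\varepsilon)/2}\to0$. □

Write $G(x)=P(M<x)$. For $x$ and $\omega$ as in Proposition 5 and $x<y\le\infty$, we have
$$G(y)-G(x)\ge(\Lambda(x)-\Lambda(y))\big(1-e^\omega(1-G(x))\big)-o(1).\tag{2.14}$$
To see this, fix $B$ of mass at least $x$. Let $A'$ be the event that $B$ has no rival in $\eta\setminus B$ with $D>\frac1{10}$. If $A'$ fails and $B$ is not crowded, such a rival meets $B$ in mass at most $\omega$. It then remains admissible in $\eta$ with conditional probability at least $e^{-\omega}$. Hence
$$1-P(A')\le P(B\text{ is crowded})+e^\omega(1-G(x)).$$
By Fact 1(b), $B$ has no rival at all in $\eta^B$ with probability at least $\theta P(A')$. Now (2.2) and (2.11) give (2.14).

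To return to a fixed sample size, we couple the sample with Poisson processes of intensities $n_\pm=n\pm n^{1/2}\log n$. With probability tending to one, the sample contains the smaller process and is contained in the larger one. Also, since a Poisson$(n)$ variable has median $n$,
$$P(nV_n\ge y)\le2P(M\ge y).\tag{2.15}$$

**PROOF OF THEOREM 1.** The upper bounds, in probability and in mean, follow from (2.3) and (2.15). It remains to prove the lower bound in probability. By (2.1) and $x_nn^{-1/2}\log n=o(q)$, it suffices to do so for $M$.

Take $x=x_n-K(1+q)$ with $K$ large, and $\omega=3\max(1/x,xe^{-L/400})$. By (2.9), $\Lambda(x)\ge e^{K/2}$. So (2.14) with $y=\infty$ gives
$$P(M\ge x)\ge e^{-\omega}(1-2e^{-K/2}).$$
This suffices if $\omega\to0$. Passing to subsequences, we may assume that $\omega=3xe^{-L/400}$ is bounded away from zero. In particular $d/L\to\infty$.

Let $Z$ be the smallest number of points in a box of mass $x$. Then $EZ\le x$ and $P(Z\le1)\ge e^{-\omega}/2$. An added point changes $Z$ only if it lies in every minimizing box, so Fact 2 applies. It yields
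$$EZ=O((x\omega)^{1/2})=O(xe^{-L/800}).$$

A minimizing box has volume $e^{-L}$, so fewer than $2L$ of its sides are shorter than $\frac12$. For a point $y$, let $u(y)$ be the $\lceil2L\rceil$-th smallest of the numbers $1-y_j$. We can expel $y$ from the box by lowering one $b_j$, at the cost of at most a fraction $2u(y)$ of the original volume.

For uniform $y$, Chernoff's bound gives $P(u(y)>w/d)\le e^{-w/8}$ when $w\ge4L$. Hence
$$E\sum_{y\in\eta}(u(y)-16L/d)_+\le8(x/d)e^{-L}.$$
Expelling all $Z$ points therefore costs a mass $O_P(x^2d^{-1}Le^{-L/800})$. This is $o_P(q)$, because $x/d=O(L)$. Thus $M\ge x-o_P(q)$. □

**PROOF OF THEOREM 2(i).** Here $\omega\to0$. Fix $t=t_0<t_1<\dots<t_k$. By (2.14) and Proposition 3,
$$G(c_n+t_{i+1})\ge G(c_n+t_i)(1+e^{-t_i}-e^{-t_{i+1}})-o(1).$$
Iterating, and then refining and extending the grid, gives $\limsup G(c_n+t)\le\exp(-e^{-t})$.

For the opposite bound put $v=(c_n+t)/n$ and fix $s>0$. Write $\eta$ as the union of independent processes $\eta_0$ and $\eta_1$, of intensities $n_0=n-s/v$ and $s/v$. In this paragraph and the next three, only boxes of volume at least $v$ are considered. Call a maximal box $B$ of $\eta_0$ *isolated* if every $\eta_0$-admissible $B'$ with $B'\subset B$ or $D(B,B')\le1$ satisfies $D(B,B')\le\frac1{40}$. Any such $B'$ meets $B$ in mass greater than $\omega$. So by (2.2) and Proposition 5 at intensity $n_0$, the expected number of maximal boxes that are not isolated is $o(1)$.

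For isolated $B$, let its *cluster* consist of the $\eta_0$-admissible $B'$ with $D(B,B')\le\frac1{40}$. By (2.5) and isolation, every near rival of a member is again a member. Hence the largest member is a peak of $\eta_0$, and the largest $\eta$-admissible member, if there is one, is a peak of $\eta$. Also by (2.5), distinct isolated peaks have disjoint clusters. If all maximal boxes are isolated, every $\eta_0$-admissible box belongs to the cluster of a peak: extend it to a maximal box, and take the largest member of that box's cluster.

Let $N_0$ be the number of isolated peaks of $\eta_0$. For each of them, let $P_B$ be the conditional probability, given $\eta_0$, that its cluster has an $\eta$-admissible member. A sub-box of $B$ of volume exactly $v$ shows that $P_B\ge e^{-s}$. By Proposition 3,
$$EN_0\to e^{s-t},\qquad E\sum_BP_B\le\Lambda(c_n+t)+o(1)\to e^{-t}.$$
Consequently $E\sum_B(P_B-e^{-s})\to0$.

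Fact 1(b), applied to $\eta_1$, and Jensen's inequality now give
$$G(c_n+t)\ge E\prod_B(1-P_B)-o(1)\ge E(1-e^{-s})^{N_0}-o(1)\ge(1-e^{-s})^{e^{s-t}}-o(1).$$
Letting $s\to\infty$, we obtain $G(c_n+t)\to\exp(-e^{-t})$.

Finally, $(n_\pm-n)v\to0$. By Proposition 3, $n_\pm v-c_{n_\pm}\to t$, and the coupling transfers the limit to $V_n$. □

**PROOF OF THEOREM 2(ii).** By Theorem 1, it suffices to consider a sequence $x=x_n+O(1+q)$. Put $v=x/n=e^{-L}$ and $z=m/L$. Let $G(n',v)$ be the probability that, at intensity $n'$, no admissible box has volume at least $v$. We only use intensities $n'=n+O(1/v)$.

Fix $0<\beta<\varepsilon/4$, and put $\tau_j=e^{-z(1-b_j)}+(\kappa-1)e^{-za_j}$. Call a box *typical* if

- its volume is at most $2v$ and all its sides are at least $e^{-\beta L}$;
- $\sum_j\tau_j\le(\frac12+\beta)m$;
- $z(1-b_j)\le\beta/2$ for at most $\beta d$ axes.

Since $\int\ell^{-z/2}d\pi=O(1)$, we have $\pi(\ell<e^{-\beta L})=O(e^{-\beta m/2})$. By (2.3), Proposition 4 and Hoeffding's inequality, all maximal boxes of volume at least $v$ are therefore typical, except with probability $e^{-cd}$ for some $c=c(\beta)>0$.

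Let $Q$ be the set of points whose addition lowers the largest admissible volume from at least $v$ to below $v$. If nonempty, $Q$ is the intersection of all admissible boxes of volume at least $v$. It is thus a product of intervals $Q_j$ lying in a maximal box. Put
$$\chi(y)=\prod_j\gamma(y_j),\qquad\gamma(u)=(1-e^{-z(1-u)})(1-e^{-zu})^{\kappa-1}.$$
Then $\int\chi^2=e^{-(3/2+o(1))L}$. By Fact 1(a), the covariance of $\sum_{y\in\eta}\chi(y)$ with the indicator of the event defining $G(n',v)$ is $n'E\int_Q\chi$. The Cauchy–Schwarz inequality gives
$$E\int_Q\chi\le n^{-1/2}e^{-(3/4+o(1))L}.\tag{2.16}$$

Suppose that $Q$ lies in a typical box and $|Q|\ge\beta v$. Then every $|Q_j|$ is at least $\beta e^{-\beta L}/2$, and all but $O(L)$ of them are at least $1-\beta$. The average of $1-\gamma$ over $Q_j$ is at most $\tau_j/(z|Q_j|)$. Since $z\ge n^{1/3}$, these bounds are uniformly $o(1)$ and sum to at most $(\frac12+2\beta)L+o(1)$. Hence $\int_Q\chi\ge|Q|e^{-(1/2+3\beta)L}$.

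By (2.16) and $e^L\le n^{2/3-\varepsilon}$,
$$E|Q|/v\le\beta+e^{-cd}/v+n^{-1/2}e^{(3/4+3\beta+o(1))L}=\beta+o(1).$$
As $\beta$ is arbitrary, Fact 1(c) shows that
$$G(n',v)-G(n,v)\to0\qquad\text{whenever }n'=n+O(1/v).\tag{2.17}$$

Put $k=1+K/x$. Restrict a process of intensity $kn'$ to $\{y_1<1/k\}$ and stretch the first axis by the factor $k$. This produces a process of intensity $n'$ on the cube. By symmetry and the last condition of typicality, the probability that the largest admissible box has volume at least $v$ and $b_1>1/k$ is at most $\beta+o(1)$. Hence $G(n',kv)\le G(kn',v)+o(1)$.

Since $d\le n^{1/2-\varepsilon}$, we have $n_\pm-n=o(1/v)$. By the coupling and (2.17),
$$P(x\le nV_n<x+K)\le G(n_+,kv)-G(n_-,v)+o(1)\to0.\qquad\square$$

**PROOF OF THEOREM 3.** Take $\kappa=r=1$ and $x=x_n$. Write $N=nF_n(t)$, $\lambda=nF(t)$, $\sigma^2=\lambda(1-\lambda/n)$ and $\hat\sigma^2=N(1-N/n)$. Then
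$$S_{n,\nu}=\sup_{0<N<n}|N-\lambda|/\hat\sigma^{2\nu}.$$
When $nV_n\ge2$, the supremum over $N=1$ is exactly the expression in the theorem. By Theorem 1 it is $(1+o_P(1))x$. It suffices to bound the supremum over the other $N$ by $3x/4$, with probability tending to one.

We first show that, with probability tending to one,
$$|N-\lambda|\le C(\sigma x^{1/2}+x)\qquad\text{for all }t.\tag{2.18}$$
By monotonicity we may assume that $d\le\lambda\le n-d$. Put $L_0=\log(n/d)$ and $s_j=-\log t_j$. Choose the integer $i\in[0,2L_0]$ with $2^{-i-1}<\min(\sum s_j,1)\le2^{-i}$. Then $\sigma^2$ and $2^{-i}\lambda$ agree up to absolute constant factors.

For $k\ge0$, the grid cell of mesh $2^{-i-k}/d$ containing $s$ determines closed anchored boxes $B_k^-\subset[0,t]\subset B_k^+$, with $B_k^-$ increasing in $k$ and $n|B_k^+\setminus B_k^-|\le C2^{-k}\sigma^2$. For given $i$ and $k$, at most $(C2^kL_0)^d$ cells occur, and $d\log L_0\le Cx$.

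Apply Bernstein's inequality and a union bound to the sets $B_k^+\setminus B_k^-$ and $B_k^-\setminus B_{k-1}^-$, where $B_{-1}^-=\emptyset$. Their counts have variance at most $C2^{-k}\sigma^2$. With probability tending to one, all these counts differ from their means by at most
$$C\big(\sigma(2^{-k}(k+1)x)^{1/2}+(k+1)x\big).$$
Summing up to the first $k$ with $2^{-k}\sigma^2\le x$ gives $|N-\lambda|\le C(\sigma x^{1/2}+(k+1)^2x)$. Since $(k+1)^2\le C2^{k/2}$, (2.18) follows.

As $|\sigma^2-\hat\sigma^2|\le|N-\lambda|$, (2.18) also holds with $\hat\sigma$ in place of $\sigma$ and a larger $C$. So for a sufficiently large fixed integer $K$, the range $K\le N\le n-K$ contributes at most $x/2$.

Next let $2\le N\le K$. Formula (2.2) remains valid with $r=K$, and $\rho$ is then multiplied by $\lambda^{K-1}/K!$. By (2.3) and (2.15), every anchored box with at most $K$ observations has mass at most $(1+o_P(1))x$. This range therefore contributes at most $(2^{-1/2}+o_P(1))x$.

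Finally, let $n-K\le N<n$. Each $t_j$ is then at least the $(K+1)$-th largest $j$-th coordinate in the sample. Thus $n-\lambda\le n\sum_j(1-t_j)$ is bounded by a single random variable of mean at most $(K+1)d=o(x)$. This range contributes $o_P(x)$. □
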